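# Constrained Markov Decision Processes: One Sample Path Constraint Can Force Infinite Randomization

Claude

*Autonomous unpublished manuscript*

## 1. Preface

A Markov decision process (MDP) with $k$ constraints can often be solved by a stationary policy which mixes at most $k+1$ actions in each state. Under suitable hypotheses this is known for the average criterion on finite and countable spaces ([14], [2]), and for the discounted and total criteria on Borel spaces ([8], [13], [6]). For compact spaces and sample path average constraints, Kurano and Huang [11] obtained $\epsilon$-optimal policies which mix finitely many actions in each state. They assumed a Slater-type condition, and that every randomized stationary policy satisfies the Doeblin condition and is one-ergodic. This note examines how far their conclusion extends.

The main result is a lower bound. We construct a compact, weakly continuous model with countably many states, one constraint and rewards in $\{0,1\}$, whose value can be taken arbitrarily close to $1$. A randomized stationary policy is optimal. Yet every stationary policy using finitely many actions in each state earns $0$, from every initial distribution for which it is feasible. The construction can force the randomization to have full support in any given compact action space, or to have infinite entropy.

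In these models each randomized stationary policy has exactly two ergodic invariant probabilities. We show that two cannot be lowered to one. If each such policy has exactly one invariant probability, then every extreme invariant occupation measure is deterministic. Hence a feasible problem has an exactly optimal policy with $k+1$ actions per state, without the Doeblin or Slater condition.

The closest lower bounds known to me are those of Mayr and Munday [12]. They concern the memory needed for pathwise average objectives from a given initial state, whereas here no memory is needed and the initial distribution is free. The series test in Section 3 was suggested by the results of Kesten [9] and Erickson [7] on random walks without a mean. The description of extreme points goes back to Borkar for countable chains (see [2]). The extensions to Borel spaces known to me, such as that of Arapostathis and Yüksel [1], require further recurrence or minorization conditions.

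## 2. Formulation

We use the setting of [11]. The state space $S$ and the action space $A$ are compact metric spaces. The admissible sets $A(x)$ are non-empty, and $K=\{(x,a):a\in A(x)\}$ is closed. The law of motion $Q(\cdot|x,a)$ is weakly continuous. The reward $r$ and the costs $c_1,\dots,c_k$ are non-negative and continuous. We write $P(X)$ for the set of probabilities on $X$, and $(h,\mu)=\int h\,d\mu$.

An initial distribution $\nu$ and a policy $\pi$ determine the law of the states and actions $(X_t,\Delta_t)_{t\ge0}$. Put
$$\tilde R_T=\frac1T\sum_{t<T}r(X_t,\Delta_t),\qquad \tilde R=\liminf_{T\to\infty}\tilde R_T,\qquad \tilde C^i=\limsup_{T\to\infty}\frac1T\sum_{t<T}c_i(X_t,\Delta_t),$$
$$R(\nu,\pi)=\operatorname{ess\,inf}\tilde R,\qquad C_i(\nu,\pi)=\operatorname{ess\,sup}\tilde C^i .$$
Let $U_\alpha$ be the set of pairs with $C_i(\nu,\pi)\le\alpha_i$ for $i=1,\dots,k$.

> **Problem (A).** Maximize $R(\nu,\pi)$ subject to $(\nu,\pi)\in U_\alpha$.

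A solution is called an *optimal pair*.

By a *kernel* we mean a Borel stochastic kernel $\Phi$ with $\Phi(A(x)|x)=1$ for all $x$. It defines the randomized stationary policy $\Phi^\infty$ and the transition probability $P_\Phi(x,\cdot)=\int Q(\cdot|x,a)\Phi(da|x)$. It is an *$l$-state-wise mixed kernel* ($l$-s.m.k.) if
$$\Phi(\cdot|x)=\sum_{j=1}^l p_j(x)\,\delta_{f_j(x)}$$
with Borel weights $p_j$ and Borel selectors $f_j(x)\in A(x)$. Let $F^l$ be the set of measures $\nu\times\Phi$ with $\nu\in P(S)$ and $\Phi$ an $l$-s.m.k.

Let $M$ be the set of $\mu\in P(K)$ whose marginal on $S$ equals $\mu Q:=\int Q(\cdot|x,a)\,\mu(d(x,a))$. Thus $\nu\times\Phi\in M$ if and only if $\nu$ is invariant for $P_\Phi$. The set $M$ is convex and compact.

> **LP\*.** Maximize $(r,\mu)$ subject to $\mu\in M$ and $(c_i,\mu)\le\alpha_i$ for $i=1,\dots,k$.

Under the assumptions recalled in the Preface, Corollary 4.2 of [11] gives an $\epsilon$-optimal pair with an $l$-s.m.k. for some $l$. For finite $S$ it gives an optimal pair with $l=2k$. Section 3 shows that the first statement can fail for every $\epsilon$ smaller than the value once the assumption on the chains is dropped. Section 4 shows that unique ergodicity alone restores it, with $\epsilon=0$ and $l=k+1$.

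## 3. Failure of state-wise mixed policies and a related series test

Fix a compact metric space $A$ and an integer $m\ge1$, and put $\alpha=m/(m+1)$. For $n\ge1$ let $b_n,g_n:A\to[0,\infty)$ be continuous, with $b_n+g_n>0$ everywhere. Define
$$J(\varphi)=\sum_{n=1}^\infty\frac{(b_n,\varphi)}{(b_n+g_n,\varphi)},\qquad \varphi\in P(A).\tag{3.1}$$
We construct a model in which the action matters in only one state, and in which a distribution $\varphi$ used there succeeds exactly when $J(\varphi)<\infty$.

Multiplying $b_n$ and $g_n$ by a common positive constant does not change $J$, so assume $b_n+g_n\le1$. Let $d_n=\min_A(b_n+g_n)>0$. Starting from $q_1=1/2$ and $B_0=G_0=0$, define
$$N_n=\Big\lceil\frac{2^n}{q_nd_n}\Big\rceil,\qquad q_{n+1}=\frac{2^{-n-1}}{N_n},\tag{3.2}$$
$$B_n=nN_n(G_{n-1}+1),\qquad G_n=(m+1)\,nN_{n+1}(B_n+1).\tag{3.3}$$
Then $q_n\le2^{-n}$, $\;n+1\le N_n<N_{n+1}$, and $B_1<G_1<B_2<G_2<\cdots$.

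The *bad word of level $n$* is $0^{B_n}$. The *good word of level $n$* consists of $N_{n+1}(B_n+1)$ copies of the block $0^n1^{mn}$, so its length is $G_n$.

Let $\sigma$ be the left shift on the compact space of sequences $x=(x_0,x_1,\dots)$ over $\{0,1,*\}$. Denote the three constant sequences by $\mathbf 0$, $\mathbf 1$ and $o=(*,*,\dots)$. Let $y_n$ and $z_n$ be the bad and the good word of level $n$, each followed by $o$. The state space is
$$S=\text{the closure of }\{\sigma^jy_n,\ \sigma^jz_n:\ j\ge0,\ n\ge1\}.$$
Put $A(x)=A$ for all $x$. For $x\ne o$ let $Q(\cdot|x,a)=\delta_{\sigma x}$, and let
$$Q(\cdot|o,a)=\sum_nq_n\big(b_n(a)\delta_{y_n}+g_n(a)\delta_{z_n}\big)+\Big(1-\sum_nq_n\big(b_n(a)+g_n(a)\big)\Big)\delta_o .\tag{3.4}$$
There is one constraint, with bound $\alpha$. The reward and the cost coincide:
$$r(x,a)=c_1(x,a)=1\ \text{ if }x_0=1,\qquad r(x,a)=c_1(x,a)=0\ \text{ otherwise}.$$
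Every pair starting at $\mathbf 0$ has cost $0<\alpha$, so the constraint is strictly feasible.

**Lemma 3.1.** *The model satisfies the assumptions of Section 2. Every point of $S$ is an eventually constant sequence, so $S$ is countable. For every kernel $\Phi$, the invariant probabilities of $P_\Phi$ are exactly the mixtures of $\delta_{\mathbf 0}$ and $\delta_{\mathbf 1}$.*

*Proof.* Each level contributes finitely many points $\sigma^jy_n,\sigma^jz_n$, and in each of them any two changes of letter are at least $n$ places apart. Any other point of $S$ is a limit of such points with $n\to\infty$, so it has at most one change of letter. Hence all points of $S$ are eventually constant.

In a point of $S$ the letter $*$ is followed only by $*$. Therefore $\{o\}=\{x\in S:x_0=*\}$ is open and closed. The shift is continuous and maps $S$ into $S$, and (3.4) converges in total variation, uniformly in $a$. So $Q$ is weakly continuous. Clearly $r$ is continuous.

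Under any $\Phi$, the mean return time to $o$ is at least $q_nd_nB_n\ge2^n$ for every $n$. Thus $o$ is not positive recurrent. Every state leads to $o$ or to one of the absorbing states $\mathbf 0,\mathbf 1$. These two are therefore the only positive recurrent states, and they carry every invariant probability. ∎

The idea of the next lemma is that the first word of each level is much longer than the whole past. If it is bad, it ruins the running average. If it is good, it outweighs all the bad words which occur before the next level appears.

**Lemma 3.2.** *Let $X_0=o$, let the policy be $\Phi^\infty$, and put $\varphi=\Phi(\cdot|o)$. Then, almost surely:*

(i) *$\tilde R_T\le\alpha$ for all $T$;*

(ii) *if $J(\varphi)=\infty$, then $\liminf_T\tilde R_T=0$;*

(iii) *if $J(\varphi)<\infty$, then $\lim_T\tilde R_T=\alpha$.*

*Proof.* A *cycle* begins at a visit to $o$ and ends just before the next visit. During a cycle the first letters of the states spell $*w$, where $w$ is empty (level $0$) or is the bad or good word of some level $n$. The cycles are independent and identically distributed. Level $n\ge1$ has probability $q_n(b_n+g_n,\varphi)\in[q_nd_n,q_n]$.

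Consider the deficit
$$Z_T=\sum_{t<T}\big(\alpha-r(X_t,\Delta_t)\big)=T(\alpha-\tilde R_T).$$
Along a block $0^j1^{mj}$ it rises by $\alpha j$ and then falls by the same amount. Hence an initial segment of a cycle of level $j$, possibly the whole cycle, contributes to the deficit an amount
$$\text{in }[0,B_j+1]\text{ in all cases, and in }[0,j+1]\text{ if the cycle is good.}\tag{3.5}$$
This proves (i).

Number the cycles $1,2,\dots$. Let $\tau_n$ be the number of the first cycle of level $n$, and let $T_n$ be the time at which it begins. By Markov's inequality, a union bound and (3.2),
$$\Pr(\tau_n>N_n)\le\frac1{q_nd_nN_n}\le2^{-n},\qquad \Pr(\tau_{n+1}\le N_n)\le N_nq_{n+1}=2^{-n-1}.$$
By the Borel–Cantelli lemma, almost surely $N_{n-1}<\tau_n\le N_n$ for all large $n$. Consequently, for all large $n$,
$$T_{n-1}<T_n,\ \text{ and fewer than $N_n$ cycles precede $T_n$, all of level at most $n-1$.}\tag{3.6}$$

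Let $E_n$ be the event that cycle $\tau_n$ is bad. Given the levels of all cycles, their types (good or bad) are independent. A cycle of level $n$ is then bad with probability equal to the $n$th term of (3.1). So the events $E_n$ are independent, and $\sum_n\Pr(E_n)=J(\varphi)$.

Suppose $J(\varphi)=\infty$. Then almost surely infinitely many $E_n$ occur. For large $n$, (3.6) and (3.3) give $T_n\le N_n(G_{n-1}+1)=B_n/n$. On $E_n$ no reward is earned at times $T_n,\dots,T_n+B_n$, so $\tilde R_{T_n+B_n}\le1/n$. This proves (ii).

Suppose $J(\varphi)<\infty$. Then almost surely cycle $\tau_n$ is good for all large $n$. Let $n$ be large and $T_n\le T<T_{n+1}$. Since cycle $\tau_{n-1}$ is good and precedes $T_n$, we have $T\ge G_{n-1}$. If $T\le T_n+G_n$, then (3.5), (3.6) and (3.3) give
$$Z_T\le N_n(B_{n-1}+1)+n+1\le2N_n(B_{n-1}+1)\le\frac{G_{n-1}}{n-1}\le\frac T{n-1}.$$
If $T>T_n+G_n$, we use (3.6) for $n+1$ and get
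$$Z_T\le N_{n+1}(B_n+1)\le\frac{G_n}n\le\frac Tn .$$
Thus $Z_T/T\to0$, which proves (iii). ∎

**Theorem 3.1.** *In the above model $R(\nu,\pi)\le\alpha$ for all $(\nu,\pi)\in U_\alpha$. Let $\Phi$ be a kernel and $\varphi=\Phi(\cdot|o)$.*

(i) *If $J(\varphi)<\infty$, then $(\delta_o,\Phi^\infty)$ is an optimal pair, with reward $\alpha$.*

(ii) *If $J(\varphi)=\infty$, then for every $\nu$ with $(\nu,\Phi^\infty)\in U_\alpha$ we have $\tilde R=0$ almost surely. In particular $R(\nu,\Phi^\infty)=0$.*

*Proof.* The upper bound holds because $r=c_1$. Part (i) then follows from Lemma 3.2(iii).

For (ii), Lemma 3.1 shows that each initial state is carried by the shift, in finitely many steps, to $\mathbf 1$, $\mathbf 0$ or $o$. In the first case $\tilde C^1=1>\alpha$, so $\nu$ gives such states no mass. In the second case $\tilde R=0$. In the third case $\tilde R=0$ almost surely by Lemma 3.2(ii). ∎

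We now choose $b_n$ and $g_n$.

**Corollary 3.1.** *Let $A$ be a compact metric space, let $p\in P(A)$ have full support, and let $m\ge1$. There is a model of the above form such that:*

(i) *starting at $o$ and using $p$ there is optimal, with reward $m/(m+1)$;*

(ii) *every $(\nu,\Phi^\infty)\in U_\alpha$ for which $\Phi(\cdot|o)$ does not have full support has reward $0$.*

*In particular, for $A=[0,1]$, every feasible pair with an $l$-s.m.k. has reward $0$, whatever $l$ is. If $A$ has $l+1$ points, an optimal pair with an $(l+1)$-s.m.k. exists, while every feasible pair with an $l$-s.m.k. has reward $0$.*

*Proof.* Let $V_1,V_2,\dots$ list a countable base of non-empty open subsets of $A$, each one infinitely often. Choose a continuous $g_n\ge0$, not identically zero, which vanishes outside $V_n$. Let $b_n$ be the positive constant $2^{-n}(g_n,p)$. Then $J(p)\le1$. If $\varphi$ vanishes on some non-empty open set, infinitely many terms of (3.1) equal $1$. Now apply Theorem 3.1. ∎

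**Corollary 3.2.** *For each $m\ge1$ there is a model of the above form, with $A$ countable, such that a randomized stationary pair is optimal with reward $m/(m+1)$, and $\Phi(\cdot|o)$ has infinite Shannon entropy for every $(\nu,\Phi^\infty)\in U_\alpha$ with positive reward.*

*Proof.* Let $A=\{2,3,\dots\}\cup\{\infty\}$ be the one-point compactification. Let $p_n=\kappa/(n(\log n)^{3/2})$ for $n\ge2$, with $\kappa$ chosen so that $\sum p_n=1$. Take $b_1\equiv0$ and $g_1\equiv1$. For $n\ge2$ take $b_n\equiv p_n^2$ and $g_n=1_{\{n\}}$. Writing $\varphi_n=\varphi(\{n\})$, we have
$$J(\varphi)=\sum_{n\ge2}\frac{p_n^2}{p_n^2+\varphi_n},\qquad\text{so}\quad J(p)\le1 .$$

Suppose $J(\varphi)<\infty$. Then $\varphi_n\ge p_n^2$ from some $n_0$ on, and $\sum_{n\ge n_0}p_n^2/\varphi_n<\infty$. Let $I=\{n\ge n_0:\varphi_n\le n^{-1/2}\}$. The sum of $n^{-1/2}$ over $n\notin I$ is finite, because $\sum\varphi_n\le1$. Therefore
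$$\sum_{n\in I}p_n\sqrt{\log n}=\sum_{n\in I}\frac{\kappa}{n\log n}=\infty .$$
By the Cauchy–Schwarz inequality, $\sum_{n\in I}\varphi_n\log n=\infty$. Since $\log(1/\varphi_n)\ge\frac12\log n$ on $I$, the entropy of $\varphi$ is infinite. Theorem 3.1 completes the proof. ∎

**Remark 3.1.** LP\* does not detect this phenomenon. Its value is $\alpha$, attained in $F^1$ with state marginal $(1-\alpha)\delta_{\mathbf 0}+\alpha\delta_{\mathbf 1}$, but the corresponding pair violates the sample path constraint. Also, by Lemma 3.2(i), the constraint is automatically satisfied from $o$. So if the initial state is prescribed to be $o$, the same lower bounds hold with no constraint at all.

## 4. State-wise mixed policies under unique ergodicity

The models of Section 3 have two ergodic invariant probabilities. In this section we make the following assumption instead.

**Assumption U.** For every kernel $\Phi$, $P_\Phi$ has exactly one invariant probability.

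This follows from the Doeblin condition together with one-ergodicity, and it is strictly weaker. For example, let $S$ be the product of a circle and a finite set. Let the first coordinate move by an irrational rotation, and let the controlled transition probabilities of the second be bounded below by a positive constant. An invariant probability must have Lebesgue measure as its first marginal, and its conditional laws form the unique fixed point of a contraction. So Assumption U holds. The Doeblin condition fails, since the rotation orbits give infinitely many disjoint absorbing sets.

**Theorem 4.1.** *Under Assumption U, every extreme point of $M$ belongs to $F^1$.*

The proof rests on two lemmas. Fix an extreme point $\mu=\nu\times\Phi$ of $M$. Functions on $S$ are also regarded as functions on $K$. For $h\in L^1(\mu)$ put
$$\bar h(x)=\int h(x,a)\,\Phi(da|x),\qquad Lh=\frac{d\,((h\mu)Q)}{d\nu}.$$
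The density exists because $\mu Q=\nu$. Both maps are positive linear contractions from $L^1(\mu)$ to $L^1(\nu)$ which preserve integrals and constants. We extend them to all Borel $h\ge0$ by monotone limits.

If $h$ is bounded and $Lh=\bar h$, then the measures $(1\pm t(h-(h,\mu)))\mu$ lie in $M$ for small $t$. By extremality,
$$h\text{ bounded and }Lh=\bar h\quad\Longrightarrow\quad h\text{ is constant }\mu\text{-a.e.}\tag{4.1}$$
Suppose that $Y\subset S$ is Borel and $L1_Y=0$ a.e. outside $Y$. Then $L1_Y\le1_Y$, and equality holds because the integrals agree. Hence
$$L1_Y=0\text{ a.e. outside }Y\quad\Longrightarrow\quad\nu(Y)\in\{0,1\}.\tag{4.2}$$

Call a Borel function $\gamma:K\to[\frac12,\frac32]$ with $\bar\gamma\equiv1$ a *tilt*. Then $\gamma\Phi$ is a kernel, and $(\rho\nu)P_{\gamma\Phi}=L(\rho\gamma)\,\nu$ for every $\rho\ge0$ on $S$.

**Lemma 4.1.** *For every tilt $\gamma$, the invariant probability of $P_{\gamma\Phi}$ has the form $\rho\nu$ with $\rho>0$ a.e. Every a.e. finite function $\rho'\ge0$ on $S$ with $L(\rho'\gamma)=\rho'$ is a constant multiple of $\rho$, and hence is integrable.*

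*Proof.* Write $P=P_{\gamma\Phi}$. Let $\lambda=\lambda_a+\lambda_s$ be the Lebesgue decomposition of its invariant probability with respect to $\nu$. We have $\lambda_aP\ll\nu$ and $\lambda_aP\le\lambda$, so $\lambda_aP\le\lambda_a$. The masses agree, so $\lambda_a$ is invariant, and therefore so is $\lambda_s$.

Suppose $\lambda_s\ne0$, and take a $\nu$-null Borel set carrying $\lambda_s$. The kernel equal to $\gamma\Phi$ on this set and to $\Phi$ elsewhere leaves both $\nu$ and $\lambda_s$ invariant. This contradicts Assumption U. So $\lambda=\rho\nu$.

Since $\rho=L(\rho\gamma)\ge\frac12L\rho$, we have $L1_{\{\rho>1/j\}}\le2j\rho$ for every $j\ge1$. Letting $j\to\infty$ shows that $L1_{\{\rho>0\}}$ vanishes a.e. on $\{\rho=0\}$. By (4.2), $\rho>0$ a.e.

Finally, for $t>0$ the function $w=\min(\rho',t\rho)$ is integrable and satisfies $L(w\gamma)\le w$. The integrals agree, so $w\nu$ is invariant for $P$. By Assumption U, $w$ is a multiple of $\rho$. Thus $\min(\rho'/\rho,t)$ is a.e. constant for each $t$, and so the a.e. finite function $\rho'/\rho$ is constant. ∎

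From now on suppose that $\mu\notin F^1$. Then $\Phi(\cdot|x)$ fails to be a point mass on a set of positive $\nu$-measure. Using a countable base of $A$, we find an open set $V\subset A$ and $\eta>0$ such that, with
$$\psi(x,a)=\tfrac12\big(1_V(a)-\Phi(V|x)\big),\qquad v(x)=\int\psi(x,a)^2\,\Phi(da|x),$$
the set $D=\{v\ge\eta\}$ has $\nu(D)>0$. Note that $|\psi|\le\frac12$ and $\bar\psi=0$.

**Lemma 4.2.** *For every $\epsilon\in(0,1)$ there are a tilt $\gamma$ and a Borel set $E\subset D$ such that $\nu(D\setminus E)\le3\epsilon$ and $\lambda(E)\le\epsilon$, where $\lambda$ is the invariant probability of $P_{\gamma\Phi}$.*

*Proof.* For $u$ in the closed set $W=\{u\in L^1(\nu):0\le u\le1\}$ put
$$H(u)=u+\psi\,u(1-u).$$
For each value of $\psi$, the map $s\mapsto s+\psi s(1-s)$ increases from $0$ to $1$ on $[0,1]$. Thus $H(u)-H(u')$ has the sign of $u-u'$ for every action. Since $\overline{H(u)}=u$, it follows, as in the Crandall–Tartar lemma [4], that
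$$\|H(u)-H(u')\|_{L^1(\mu)}=\|u-u'\|_{L^1(\nu)}.$$
For $0<\beta<1$ the contraction principle therefore gives $u_\beta\in W$ with
$$u_\beta=(1-\beta)\epsilon+\beta\,LH(u_\beta).\tag{4.3}$$
Integration gives $(u_\beta,\nu)=\epsilon$.

Put $h_\beta=H(u_\beta)$. Then $0\le h_\beta\le1$, and $|\bar h_\beta-Lh_\beta|\le1-\beta$ by (4.3). Along some sequence $\beta\to1$, the functions $h_\beta$ converge weakly in $L^2(\mu)$, hence weakly in $L^1(\mu)$, to a bounded function $h$. The limit satisfies $Lh=\bar h$, so it is constant by (4.1). Along this sequence,
$$\int v\,u_\beta(1-u_\beta)\,d\nu=(\psi h_\beta,\mu)\longrightarrow(\psi h,\mu)=0 .$$
We may therefore fix $\beta$, and a Borel version $u:S\to[0,1]$ of $u_\beta$, such that
$$\int_Du(1-u)\,d\nu\le\epsilon^3/2.\tag{4.4}$$

The function $\gamma=1+\psi(1-u)$ is a tilt, and $u\gamma=H(u)$. Write $P=P_{\gamma\Phi}$ and $\Gamma=(1-\beta)\sum_{t\ge0}\beta^tP^t$. Equation (4.3) reads $u\nu=(1-\beta)\epsilon\nu+\beta(u\nu)P$. Iterating it gives $u\nu=\epsilon\,\nu\Gamma$.

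Let $E_0=\{x\in D:u(x)\le\frac12\}$. Markov's inequality gives $\nu(D\setminus E_0)\le2\epsilon$, and (4.4) gives
$$\int\Gamma(x,E_0)\,\nu(dx)=\frac1\epsilon\int_{E_0}u\,d\nu\le\epsilon^2 .$$
So the set $E=\{x\in E_0:\Gamma(x,E_0)\le\epsilon\}$ satisfies $\nu(D\setminus E)\le3\epsilon$.

It remains to bound $\lambda(E)$. Let $e=1_E-\lambda(E)$ and $w=\Gamma e$, so that $(1-\beta)e=w-\beta Pw$. As $P$ is a contraction of $L^2(\lambda)$,
$$(1-\beta)\langle e,\Gamma e\rangle_\lambda=\|w\|_\lambda^2-\beta\langle Pw,w\rangle_\lambda\ge0 .$$
Since $\Gamma1=1$ and $\lambda\Gamma=\lambda$, expanding the left side gives
$$\lambda(E)^2\le\int_E\Gamma(x,E)\,\lambda(dx)\le\epsilon\,\lambda(E).$$
Hence $\lambda(E)\le\epsilon$. ∎

*Proof of Theorem 4.1.* We add up invariant measures to obtain an infinite one, a device familiar from uniform stability arguments such as [3].

Apply Lemma 4.2 with $\epsilon=2^{-n}$, $n\ge1$. We obtain tilts $\gamma_n$, sets $E_n$ and, by Lemma 4.1, invariant probabilities $\rho_n\nu$. Put $\rho=\sum_n\rho_n$. Then $\rho>0$ a.e. and $(\rho,\nu)=\infty$.

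By the Borel–Cantelli lemma, almost every $x\in D$ belongs to all but finitely many $E_n$. Moreover $\sum_n\int_{E_n}\rho_n\,d\nu\le1$. Hence $\rho<\infty$ a.e. on $D$.

Let $Y=\{\rho=\infty\}$. For every $j$,
$$\rho=L\Big(\sum_n\rho_n\gamma_n\Big)\ge\tfrac12L\rho\ge\tfrac j2L1_Y ,$$
so $L1_Y=0$ a.e. outside $Y$. Since $\nu(Y)\le1-\nu(D)<1$, (4.2) gives $\nu(Y)=0$.

Define $\gamma=\rho^{-1}\sum_n\rho_n\gamma_n$ where $0<\rho<\infty$, and $\gamma=1$ elsewhere. This is a tilt, and $L(\rho\gamma)=\rho$. By Lemma 4.1, $\rho$ is integrable, a contradiction. Hence $\mu\in F^1$. ∎

**Corollary 4.1.** *Suppose that Assumption U holds and $U_\alpha\ne\emptyset$. Then LP\* has an optimal solution $\nu^*\times\Phi^*$ in which $\Phi^*$ is a $(k+1)$-s.m.k., and $(\nu^*,\Phi^{*\infty})$ is an optimal pair for Problem (A). For each $k\ge1$, the number $k+1$ cannot be lowered in general.*

*Proof.* We first argue as in Lemma 3.1 of [11]. Let $(\nu,\pi)\in U_\alpha$. Apply the strong law for bounded martingale differences to a countable dense set of continuous functions on $S$. It shows that, almost surely, every limit point $\mu$ of the empirical measures of $(X_t,\Delta_t)$ lies in $M$. Almost surely such a limit also satisfies $(c_i,\mu)\le\alpha_i$ and $(r,\mu)\ge R(\nu,\pi)$. So LP\* is feasible, and its value is at least that of Problem (A).

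The optimal solutions of LP\* form a non-empty compact face of its feasible set. By the Krein–Milman theorem, one of them, $\mu^*$, is extreme in the feasible set. It is then extreme in the intersection of $M$ with the $k$ hyperplanes $(c_i,\cdot)=(c_i,\mu^*)$.

Dubins' theorem [5] states that an extreme point of the intersection of a compact convex set with $k$ hyperplanes is a convex combination of at most $k+1$ extreme points of that set. With Theorem 4.1 this gives
$$\mu^*=\sum_{j=0}^kt_j\,(\nu_j\times\delta_{f_j}).$$
Put $\nu^*=\sum_jt_j\nu_j$, and choose non-negative Borel versions $p_j$ of $t_j\,d\nu_j/d\nu^*$ with sum $1$. Then $\mu^*=\nu^*\times\Phi^*$ for $\Phi^*=\sum_jp_j\delta_{f_j}$.

As $\nu^*$ is the only invariant probability of $P_{\Phi^*}$, the corresponding stationary process is ergodic. By the ergodic theorem, $\tilde R=(r,\mu^*)$ and $\tilde C^i=(c_i,\mu^*)$ almost surely. So the pair is feasible and optimal.

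For the last assertion take one state and the actions $0,\dots,k$. Let $r=1_{\{a\ne0\}}$, $c_i=1_{\{a=i\}}$ and $\alpha_i=1/(k+1)$. The only optimal kernel is uniform on all $k+1$ actions. ∎

**Remark 4.1.** In Theorem 4.1, "exactly one" cannot be weakened to "at most one". For each $l$ there is a uniquely ergodic subshift over a finite alphabet with entropy greater than $\log l$ (see [10]). Let $S=A$ be the set of left halves of its points. Let $A(x)$ be the set of one-letter extensions of $x$ lying in $S$, and let $Q(\cdot|x,a)=\delta_a$. Elements of $M$ correspond to invariant measures of the subshift, the kernel being the conditional law of the next letter given the past. Thus $M$ is a single point. It lies outside $F^l$, because an $l$-s.m.k. would give entropy at most $\log l$.

## Bibliography

[1] Arapostathis A. and Yüksel S. *Convex analytic method revisited: further optimality results and performance of deterministic policies in average cost stochastic control*, J. Math. Anal. Appl. 517 (2023), 126567.

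[2] Borkar V.S. *Ergodic control of Markov chains with constraints – the general case*, SIAM J. Control Optim. 32 (1994), 176–186.

[3] Borkar V.S. *Uniform stability of controlled Markov processes*, in System Theory: Modeling, Analysis and Control, Kluwer, Boston, 2000.

[4] Crandall M.G. and Tartar L. *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc. 78 (1980), 385–390.

[5] Dubins L.E. *On extreme points of convex sets*, J. Math. Anal. Appl. 5 (1962), 237–244.

[6] Dufour F. and Prieto-Rumeau T. *On the Feinberg–Piunovskiy theorem and its extension to chattering policies*, arXiv:2510.04808.

[7] Erickson K.B. *The strong law of large numbers when the mean is undefined*, Trans. Amer. Math. Soc. 185 (1973), 371–381.

[8] Feinberg E.A., Jaśkiewicz A. and Nowak A.S. *Constrained discounted Markov decision processes with Borel state spaces*, Automatica 111 (2020); arXiv:1806.00190.

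[9] Kesten H. *The limit points of a normalized random walk*, Ann. Math. Statist. 41 (1970), 1173–1205.

[10] Krieger W. *On unique ergodicity*, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. II, 1972, 327–346.

[11] Kurano M. and Huang Y. *Constrained Markov decision processes: the average case*, RIMS Kôkyûroku 864 (1994), 1–8.

[12] Mayr R. and Munday E. *Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs*, Log. Methods Comput. Sci. 19 (2023); arXiv:2203.07079.

[13] Piunovskiy A. and Zhang Y. *Extreme occupation measures in Markov decision processes with a cemetery*, arXiv:2307.03158.

[14] Ross K.W. *Randomized and past-dependent policies for Markov decision processes with multiple constraints*, Oper. Res. 37 (1989), 474–477.
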